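\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MEC}{\mathrm{MEC}}
\newcommand{\Or}{\mathrm{Or}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\de}{\mathrm{de}}

\title{Exact Worst-Case Causal Orientation Learning by Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions reveal edge directions in a causal graph that observational data leave open. A standard score for a set of intervention targets is the number of edges it orients in the worst case over the Markov equivalence class. Known exact methods for this score take exponential time on general graphs even for one target, and Safaeian, Salehkaleybar and Tabandeh (2022) proposed a lower bound as a substitute. We show that the exact score can be computed in polynomial time. On a chain component with $m$ edges, the scores of all nodes are obtained from $O(m)$ minimum cuts, in total time $m^{2+o(1)}$. More generally, for every fixed $k$, an optimal batch of $k$ single-node interventions can be found in time $m^{k+1+o(1)}$. When $k$ is part of the input, scoring a batch is NP-hard, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(k)$. We also show that the earlier lower bound can be too small by a factor of order $\sqrt m$. Finally, the best-case score of a single node is NP-hard to compute, but it has a polynomial-time upper bound that is within a factor of two.
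\end{abstract}

\section{Introduction}

The causal structure of a system is often modeled by a directed acyclic graph (DAG). Under the usual assumptions, observational data determine this DAG only up to its Markov equivalence class (MEC). The edges whose directions remain unknown form disjoint chordal graphs, called chain components \citep{Andersson97}. An intervention on a node reveals the directions of the edges at that node, and the rules of \citet{Meek95} carry this information to other edges. How far it travels depends on the unknown DAG. A cautious experimenter therefore scores a set $T$ of targets by its \emph{worst-case gain} $W(T)$, the smallest number of edges that it orients over all DAGs in the MEC. This score has been studied in an active setting, where one target is chosen at a time, and in a passive setting, where a batch of $k$ targets is chosen in advance.

In the active setting, \citet{Hauser14} proposed to select a node of maximum worst-case gain. Their algorithm OptSingle visits every possible parent set of every node, so its running time is exponential in the clique number. \citet{Teshnizi20} shared work between similar parent sets and obtained time $O(n2^{\Delta}(n\Delta+\Delta^3))$ for $n$ nodes and maximum degree $\Delta$. \citet{Safaeian22} accelerated the enumeration by decomposing Meek's rules. To avoid the enumeration altogether, they derived an efficiently computable lower bound $L(v)\le W(\{v\})$, which treats each maximal clique at $v$ separately. The bound was usually exact in their experiments, but it comes with no approximation guarantee. They also suggested looking for an upper bound on the number of oriented edges. \citet{Wienobst23} showed that each single outcome of an intervention can be processed in linear time. The number of outcomes remains exponential.

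In the passive setting, \citet{Ghassami18} gave a greedy approximation for the average gain. For the worst-case gain, \citet{Ghassami19} gave an efficient exact algorithm on trees. \citet{Teshnizi20} gave a dynamic program for general graphs, which is built on their enumeration of parent sets. \citet{Choo23} solved the related problem of finding the fewest targets that orient a given set of edges in a known DAG. To our knowledge, no polynomial-time algorithm for $W(T)$ on general chordal graphs was known, even for $|T|=1$.

Our contributions are the following, where $m$ denotes the number of edges.
\begin{itemize}
\item We replace the lower bound of \citet{Safaeian22} by the exact value. The worst-case gain of a node takes one minimum cut of size $O(m)$ for each maximal clique containing it. This solves the selection problem of \citet{Hauser14} in time $m^{2+o(1)}$ (Theorem~\ref{thm:main}). The gap between the bound and the exact value can be a factor of order $\sqrt m$ (Proposition~\ref{prop:gap}).
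\item We extend the result to batches. For every fixed budget $k$, an optimal passive design can be found in time $m^{k+1+o(1)}$ (Theorem~\ref{thm:main}).
\item We prove that evaluating $W(T)$ is NP-hard and W[1]-hard in $k=|T|$. Under the Exponential Time Hypothesis, the exponent of the running time cannot be $o(k)$ (Theorem~\ref{thm:hard}).
\item We give an upper bound on the number of edges oriented by one intervention that is within a factor of two of the best case. We also show that the exact best case is NP-hard (Theorem~\ref{thm:upper}).
\end{itemize}

Section~\ref{sec:background} fixes notation and lists the known results we use. Section~\ref{sec:structure} describes the oriented edges in terms of descendant sets. Section~\ref{sec:applications} derives the algorithm and the hardness results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Background and Terminology}
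\label{sec:background}

Throughout, $G=(V,E)$ is an undirected connected chordal graph (UCCG) with $n$ nodes and $m\ge1$ edges. We view an edge as the set of its two endpoints, and a component as its set of nodes. For $X\subseteq V$, let $N(X)$ be the set of nodes outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. Two sets are \emph{apart} if they are disjoint and no edge joins them. A set is \emph{connected} if it induces a connected graph. We use the following elementary fact repeatedly.
\begin{itemize}
\item[(C)] A connected set that avoids $N(X)$ is either contained in $X$ or apart from $X$.
\end{itemize}

A node is \emph{simplicial} if its neighbors form a clique. A chordal graph is complete or has two nonadjacent simplicial nodes \citep{Dirac61}. Its maximal cliques can be listed in linear time, and their sizes sum to at most $n+m$ \citep[see][]{Blair93}. The common neighbors of two nonadjacent nodes form a clique, since there is no induced four-cycle. We write $M_v$ for the number of maximal cliques containing $v$.

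The class $\MEC(G)$ consists of the acyclic orientations of $G$ without v-structures, that is, those in which every parent set is a clique. In a DAG $H\in\MEC(G)$, we write $\pa(t)$ for the parents of $t$ and $\de(t)$ for its descendants, including $t$ itself.

We assume causal sufficiency, faithfulness and unlimited samples, and each target is intervened on in a separate experiment. Intervening on the nodes of $T\subseteq V$ then reveals exactly the directions of the edges that meet $T$ \citep[Theorem 1]{Hauser14}. Let $\Or(H,T)$ be the set of edges that have the same direction in all members of $\MEC(G)$ that agree with $H$ on the edges meeting $T$. We call these edges \emph{oriented}, and we define
\[
W(T)=\min_{H\in\MEC(G)}|\Or(H,T)|,\qquad
W^+(v)=\max_{H\in\MEC(G)}|\Or(H,\{v\})|.
\]
We abbreviate $W(\{v\})$ to $W(v)$. Gains add up over the chain components of an essential graph, and the components are oriented independently \citep[Section 4]{Hauser14}. It therefore suffices to treat one UCCG.

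By \citet{Meek95}, $\Or(H,T)$ is obtained from the arcs of $H$ that meet $T$ by applying the following rules exhaustively. Rule 3 needs a v-structure and never applies here.
\begin{itemize}
\item[(R1)] If $x\to y$, and $w\ne x$ is adjacent to $y$ but not to $x$, then $y\to w$.
\item[(R2)] If $x\to y\to w$ and $x$ is adjacent to $w$, then $x\to w$.
\item[(R4)] If $x\to y\to w$, $x$ is not adjacent to $w$, and $a$ is adjacent to $x$, $y$ and $w$, then $a\to w$.
\end{itemize}

A \emph{closure problem} asks to maximize a linear function of Boolean variables subject to implications $\xi\Rightarrow\xi'$, where some variables may be fixed. It reduces to one minimum cut in a network whose size is linear in the number of variables and implications \citep{Picard76}. A minimum cut in a network with $s$ arcs and polynomially bounded integer capacities can be found deterministically in time $s^{1+o(1)}$ \citep{Brand23}.

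\section{Edge Orientation from Descendant Sets}
\label{sec:structure}

In this section, we first express the oriented edges through the descendant sets of the targets. We then replace the minimization over DAGs by a minimization over systems of sets. In the last part, we show that some optimal system has a simple form.

\subsection{Zones}

\begin{definition}[Zone of an edge]
The \emph{zone} $Z(e)$ of an edge $e=\{x,y\}$ is the component of $G-(N(x)\cap N(y))$ that contains $e$. For $Q\subseteq D\subseteq V$, let
\[
\Phi(Q,D)=\{e\in E:\ e\cap D\neq\emptyset\ \text{ and }\ Z(e)\not\subseteq D\setminus Q\}.
\]
\end{definition}

Zones depend only on the undirected graph. Since they are connected, (C) gives the equivalent form
\begin{equation}
\label{eq:phi}
e\in\Phi(Q,D)\iff e\text{ meets }D\ \text{ and }\ Z(e)\text{ meets }N(D)\cup Q.
\end{equation}

\begin{lemma}[Descendant sets]
\label{lem:desc}
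Let $H\in\MEC(G)$ and let $s\ne t$ be nodes.
\begin{enumerate}
\item We have $N(\de(t))=\pa(t)$. Hence $\de(t)$ is the component of $G-\pa(t)$ containing $t$.
\item Either $\de(s)\subseteq\de(t)\setminus\{t\}$, or $\de(t)\subseteq\de(s)\setminus\{s\}$, or the two sets are apart.
\end{enumerate}
\end{lemma}

\begin{theorem}[Orientation criterion]
\label{thm:criterion}
For every $H\in\MEC(G)$ and $T\subseteq V$,
\[
\Or(H,T)=\bigcup_{t\in T}\Phi(\{t\},\de(t)).
\]
\end{theorem}

In words, a target fails to orient an edge exactly when the edge misses its descendants or the whole zone lies among its proper descendants.

Several ingredients here are known. The partition of the nodes by separation from the target, and the fact that edges among non-descendants stay undirected, are in \citet[Theorem 1]{Teshnizi20}. Part 2 of Lemma~\ref{lem:desc} restates the tree structure of the Hasse diagram used by \citet{Choo23}. That $\Or(H,T)$ is a union over the targets is due to \citet{Ghassami18}; see also \citet{Choo23} and the decomposition of \citet{Safaeian22}. What we need is the explicit form in terms of zones, so we give direct proofs.

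\begin{example}
Take the running example of \citet{Safaeian22}, with edges $15$, $12$, $14$, $24$, $23$, $34$ and target $3$. The zone of $24$ is $\{2,4\}$, and every other zone contains node $3$. The parent sets $\emptyset$, $\{2\}$, $\{4\}$, $\{2,4\}$ give the descendant sets $V$, $V\setminus\{2\}$, $V\setminus\{4\}$, $\{3\}$. By \eqref{eq:phi}, they orient $5$, $6$, $6$ and $2$ edges, respectively. Thus $W(3)=2$ and $W^+(3)=6$.
\end{example}

\subsection{Admissible Systems}

We relax descendant sets in two ways. They need not be connected, and several targets may share one set.

\begin{definition}[Admissible system]
An \emph{admissible system} for $T$ is a partition of $T$ into nonempty \emph{blocks}, together with a set $D_Q\subseteq V$ for each block $Q$, such that:
\begin{itemize}
\item[(A1)] $Q\subseteq D_Q$, and $K_Q:=N(D_Q)\cup Q$ is a clique;
\item[(A2)] for distinct blocks $Q$ and $R$, either $D_R\subseteq D_Q\setminus Q$, or $D_Q\subseteq D_R\setminus R$, or $D_Q$ and $D_R$ are apart.
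\end{itemize}
Its \emph{cost} is $\bigl|\bigcup_Q\Phi(Q,D_Q)\bigr|$. The system is \emph{connected} if every $D_Q$ is connected.
\end{definition}

We say that $R$ is \emph{below} $Q$ if $D_R\subseteq D_Q\setminus Q$. By (A2), this order arranges the blocks in a rooted forest. The terms child and sibling, when applied to blocks, refer to this forest. Distinct roots count as siblings.

\begin{lemma}[The relaxation is exact]
\label{lem:relax}
The minimum cost of an admissible system for $T$ is $W(T)$, and it is attained by a connected system.
\end{lemma}

\subsection{A Normal Form}

For several targets, the difficulty is that (A2) couples the unknown sets. The next lemma separates each block from its children by a clique from a short list. Let $\mathcal Y_T$ consist of the maximal cliques of $G$ and the cliques $N(s)\cap N(t)$ for distinct nonadjacent $s,t\in T$.

\begin{lemma}[Separating cliques]
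\label{lem:normal}
There is a connected admissible system of cost $W(T)$ in which every block $Q$ has a clique $Y_Q\in\mathcal Y_T$ such that $K_Q\subseteq Y_Q$ and $Y_Q\cap D_R=\emptyset$ for all children $R$ of $Q$.
\end{lemma}

This lemma is the reason for allowing blocks. If no maximal clique separates a block from one of its children, then the two can be merged without increasing the cost.

\section{Applications to Experiment Design}
\label{sec:applications}

We first compute the worst-case gain and compare it with the earlier lower bound. We then examine the dependence on the budget and turn to the best case.

\subsection{Exact Computation of the Worst-Case Gain}

We enumerate the forest and the cliques of Lemma~\ref{lem:normal}, and we optimize over the sets $D_Q$. Fix an order on $T$, and let $r_Q$ be the first node of block $Q$.

\begin{definition}[Pattern]
A \emph{pattern} consists of a partition of $T$ into blocks, a rooted forest on the blocks, and a clique $Y_Q\in\mathcal Y_T$ containing $Q$ for each block $Q$. We require the following sets to exist:
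\begin{itemize}
\item for each child $R$ of a block $Q$, the component $U_R$ of $G-Y_Q$ containing $r_R$;
\item for each ordered pair of distinct siblings $R,S$, the component $U_{RS}$ of $G-N[r_R]$ containing $r_S$.
\end{itemize}
A family $(D_Q)$ \emph{fits} the pattern if:
\begin{itemize}
\item[(F1)] $Q\subseteq D_Q$ and $N(D_Q)\subseteq Y_Q$ for each block $Q$;
\item[(F2)] $D_R\subseteq U_R\subseteq D_Q$ for each child $R$ of $Q$;
\item[(F3)] $D_S\subseteq U_{RS}$ and $D_R\cap N[U_{RS}]=\emptyset$ for each ordered pair of distinct siblings $R,S$.
\end{itemize}
\end{definition}

Conditions (F2) and (F3) compare each unknown set only with sets that the pattern fixes.

\begin{lemma}[One cut for each pattern]
\label{lem:cut}
\leavevmode
\begin{enumerate}
\item Every family that fits a pattern is an admissible system, and some system of cost $W(T)$ fits a pattern.
\item For $|T|=k$, minimizing the cost over the families that fit a given pattern is a closure problem with $O(km)$ variables and implications, and with weights in $\{-1,0,1\}$. Given a membership table of the zones, it can be built in time $O(k^2m\log(2m))$.
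\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:main} follows directly, and the next theorem is our main result.

\begin{algorithm}[ht]
\caption{Exact worst-case gain}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a UCCG $G$ and a nonempty target set $T$
\State Compute $Z(e)$ for all edges $e$ \Comment{once for all target sets}
\State $w\gets m$
\For{each pattern for $T$}
\State Solve the closure problem of Lemma~\ref{lem:cut} by a minimum cut
\If{it is feasible}
\State $w\gets\min(w,\text{ cost of its optimal family})$
\EndIf
\EndFor
\State \Return $w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact worst-case gain]
\label{thm:main}
Let $G$ be a UCCG with $m$ edges and let $|T|=k\ge1$. After $O(m^2)$ preprocessing that does not depend on $T$, Algorithm~\ref{alg:main} computes $W(T)$ with at most $(k+1)^{4k}\prod_{t\in T}M_t$ minimum cuts in networks of size $O(km)$. For $T=\{v\}$, it uses $M_v$ cuts. Consequently:
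\begin{enumerate}
\item the values $W(v)$ of all nodes, and hence an optimal target, can be computed deterministically in total time $m^{2+o(1)}$;
\item the values $W(T)$ of all sets of $k$ nodes, and hence an optimal batch, can be computed deterministically in total time $(k+1)^{O(k)}m^{k+1+o(1)}$.
\end{enumerate}
\end{theorem}

For one target, a pattern is just a maximal clique $Y$ containing $v$, and the algorithm evaluates
\[
W(v)=m-\max_{Y\ni v}\ \max_{\substack{D\ni v\\ N(D)\subseteq Y}}
\Bigl(\bigl|\{e:e\cap D=\emptyset\}\bigr|+\bigl|\{e:Z(e)\subseteq D\setminus\{v\}\}\bigr|\Bigr).
\]
The outer maximum is the split over maximal cliques that \citet{Safaeian22} also use. The inner maximum, which they bound, is a single minimum cut.

\begin{remark}
Polynomial time does not depend on recent flow algorithms. A feasible network has flow value $O(km)$, so augmenting paths solve it in time $O(k^2m^2)$. The proof of Lemma~\ref{lem:relax} also turns an optimal family into a worst-case DAG in polynomial time.
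\end{remark}

\subsection{Comparison with the Lower Bound}

The bound $L(v)$ of \citet[Section 4.2]{Safaeian22} replaces certain unions of oriented edges by their largest member. This loses much when the members are disjoint.

\begin{proposition}[Gap of the lower bound]
\label{prop:gap}
For infinitely many $m$, there is a UCCG with $m$ edges and a node $v$ such that $W(v)\ge 2m/5$ and $L(v)<4\sqrt m$.
\end{proposition}

\subsection{Dependence on the Budget}

The exponent in Theorem~\ref{thm:main} grows linearly with $k$. Under a standard assumption this growth is necessary, even for scoring one given batch.

\begin{theorem}[Hardness for large batches]
\label{thm:hard}
Given a UCCG $G$, a set $T$ and an integer $w$, deciding whether $W(T)\le w$ is NP-complete, and it is W[1]-hard with parameter $k=|T|$. Unless the Exponential Time Hypothesis fails, it cannot be decided in time $f(k)\,m^{o(k)}$ for any computable function $f$.
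\end{theorem}

\subsection{Upper Bound on the Number of Oriented Edges}

The smallest valid upper bound on the gain of a node $v$ is $W^+(v)$. Unlike $W(v)$, it is hard to compute.

\begin{theorem}[Best-case gain]
\label{thm:upper}
Computing $W^+(v)$ is NP-hard, even when $v$ is simplicial. A number $U(v)$ with $W^+(v)\le U(v)\le 2W^+(v)$ can be computed in deterministic polynomial time.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

We showed that the worst-case number of edges oriented by an intervention can be computed exactly without listing its outcomes. This gives polynomial-time algorithms for minimax target selection in the active setting and for every fixed budget in the passive setting. The results are theoretical, and we have not measured running times.

Two questions remain. The first is whether an optimal single target can be found in time close to linear in $m$. The second is how well the optimal batch can be approximated when the budget is part of the input.

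\appendix
\section*{Appendices}

\subsection*{Proof Sketch}
Lemma~\ref{lem:desc} (Appendix A) and Meek's rules give Theorem~\ref{thm:criterion} (B). An elimination argument then gives Lemma~\ref{lem:relax} (C), and a merging argument gives Lemma~\ref{lem:normal} (D). These lead to Lemma~\ref{lem:cut} (E) and Theorem~\ref{thm:main} (F). The remaining results (G, H, I) rest on Appendices A--C.

\subsection*{A. Proof of Lemma~\ref{lem:desc}}

Clearly $\pa(t)\subseteq N(\de(t))$. Conversely, let $p\notin\de(t)$ be adjacent to the end of a directed path $t=x_0\to\dots\to x_l$. Every edge between $p$ and $\de(t)$ points away from $p$. If $p\to x_i$ with $i\ge1$, then $p$ and $x_{i-1}$ are both parents of $x_i$. They are therefore adjacent, and $p\to x_{i-1}$. By induction, $p\to t$. Since $\de(t)$ is connected, part 1 follows.

If $s\in\de(t)$, then $\de(s)\subseteq\de(t)\setminus\{t\}$ by acyclicity. The case $t\in\de(s)$ is symmetric. Otherwise, the connected set $\de(s)$ avoids $\pa(t)=N(\de(t))$, because $t\notin\de(s)$. It also contains $s\notin\de(t)$. By (C), it is apart from $\de(t)$. \qed

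\subsection*{B. Proof of Theorem~\ref{thm:criterion}}

Fix $t\in T$, and put $D=\de(t)$, $K=N(D)\cup\{t\}$ and $\Phi_t=\Phi(\{t\},D)$. Call a member of $\MEC(G)$ \emph{compatible} if $t$ has the same parents in it as in $H$. By Lemma~\ref{lem:desc}, $t$ has descendant set $D$ in every compatible DAG. In each of them, the edges between $N(D)$ and $D$ point into $D$, and the edges between $t$ and $D\setminus\{t\}$ point away from $t$.

\medskip\noindent\emph{Claim.} Every $e\in\Phi_t$ is the last edge of an induced path $x_0,\dots,x_l$, with $x_0\in K$ and $x_l\in D$, that is directed from $x_0$ to $x_l$ in every compatible DAG.
\medskip

If $e$ meets $K$, then it is one of the edges just described, and we take $l=1$. Otherwise $e\subseteq D\setminus\{t\}$. By \eqref{eq:phi}, $Z(e)$ meets $K$. Let $x_0,\dots,x_{l-1}$ be a shortest path inside $Z(e)$ from $K$ to $e$, and let $x_l$ be the other endpoint of $e$. By minimality, $x_l$ is not adjacent to $x_i$ for $i<l-2$. It is not adjacent to $x_{l-2}$ either, because $Z(e)$ contains no common neighbor of $x_{l-1}$ and $x_l$. So the path is induced. The connected set $\{x_1,\dots,x_l\}$ avoids $K$ and meets $D$, so it lies in $D\setminus\{t\}$. Hence $x_0\to x_1$ in every compatible DAG. The absence of v-structures directs the remaining edges one after another, which proves the claim.

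The claim gives $\Phi_t\subseteq\Or(H,T)$. For the converse, identify each edge with its arc in $H$. The set $\Phi_t$ contains all edges at $t$. It therefore suffices to show that if the arc $x\to y$ in (R1), (R2) or (R4) lies in $\Phi_t$, then so does the derived arc $f$.

Take the path of the claim, with $x_{l-1}=x$ and $x_l=y$. In all three rules, $y\to w$ holds in $H$ and $f$ has head $w$. Thus $w\in D$, and $w$ is not on the path. No $x_i$ with $i\le l-2$ is adjacent to $w$, since $x_i\to w\leftarrow y$ would be a v-structure.
\begin{itemize}
\item In (R2), the path $x_0,\dots,x_{l-1}$ ends at the tail of $f$, and its other nodes avoid $N(w)$.
\item In (R1) and (R4), this path avoids $N(w)$ entirely and ends at a neighbor of the tail of $f$.
\end{itemize}
In both cases $x_0\in Z(f)$, so $f\in\Phi_t$ by \eqref{eq:phi}. \qed

\subsection*{C. Proof of Lemma~\ref{lem:relax}}

For $H\in\MEC(G)$, singleton blocks with $D_{\{t\}}=\de(t)$ form a connected admissible system by Lemma~\ref{lem:desc}. Its cost is $|\Or(H,T)|$ by Theorem~\ref{thm:criterion}. It remains to show that every admissible system has cost at least $W(T)$.

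Let $\mathcal L$ consist of $V$ and all sets $D_Q$ and $D_Q\setminus Q$. By (A2), any two members of $\mathcal L$ are nested or apart. By (A1), $N(X)$ is a clique for every $X\in\mathcal L$, because $N(D_Q\setminus Q)\subseteq K_Q$.

We delete the nodes of $G$ one at a time. Let $G'$ be the current graph and $V'$ its node set. Choose $X'$ inclusion-minimal among the nonempty sets $X\cap V'$ with $X\in\mathcal L$. Its neighborhood in $G'$ is a clique. Apply Dirac's theorem to the subgraph induced by $X'$ and this neighborhood. Two nonadjacent nodes cannot both lie in the neighborhood, so some node of $X'$ is simplicial in this subgraph, and hence in $G'$. Direct all remaining edges at that node toward it, and delete it. The resulting orientation $H$ is acyclic and its parent sets are cliques, so $H\in\MEC(G)$.

No arc of $H$ leaves a member of $\mathcal L$. Indeed, suppose that $a\to b$ with $a\in X\in\mathcal L$ and $b\notin X$. Then $b$ was deleted from a minimal set $X_1\cap V'$, with $X_1\in\mathcal L$, while $a\in V'$. The sets $X$ and $X_1$ are not apart, and $X_1\not\subseteq X$. Hence $X\subseteq X_1$. Then $X\cap V'$ is a nonempty proper subset of $X_1\cap V'$, a contradiction.

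Now let $t\in Q$. Since no arc leaves $D_Q$, we have $\de(t)\subseteq D_Q$. Since no arc leaves $D_Q\setminus Q$, we have $\pa(t)\cup\{t\}\subseteq K_Q$. By \eqref{eq:phi}, $\Phi(\{t\},\de(t))\subseteq\Phi(Q,D_Q)$. Theorem~\ref{thm:criterion} shows that the cost is at least $|\Or(H,T)|\ge W(T)$. \qed

\subsection*{D. Proof of Lemma~\ref{lem:normal}}

Among the connected admissible systems of cost $W(T)$, take one with the fewest blocks.

\medskip\noindent\emph{Claim.} For each child $R$ of a block $Q$, some maximal clique contains $K_Q$ and avoids $D_R$.
\medskip

Suppose not, and put $P=N(D_R)$. If a node $y$ satisfies $K_Q\subseteq N[y]$, then $K_Q\cup\{y\}$ extends to a maximal clique, and this clique meets $D_R$. Thus
\begin{equation}
\label{eq:star}
K_Q\subseteq N[y]\ \Longrightarrow\ y\in D_R\cup P.
\end{equation}
Since $K_Q$ avoids $D_R$, applying \eqref{eq:star} to the nodes of $K_Q$ gives $K_Q\subseteq P$. Let $D^*$ be the component of $G-(P\setminus Q)$ containing the clique $Q$. The connected set $D_R$ avoids $P$ and has a neighbor in $Q$, so $D_R\subseteq D^*$. Also $N(D_Q)\subseteq P\setminus Q$, so $D^*\subseteq D_Q$ by (C). Replace the blocks $Q$ and $R$ by the block $Q^*=Q\cup R$ with the set $D^*$.

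We first check that the new system is admissible. Condition (A1) holds because $N(D^*)\cup Q^*\subseteq P\cup R=K_R$. For (A2), let $S$ be another block.
\begin{itemize}
\item If $Q$ is below $S$, or $D_S$ is apart from $D_Q$, then the same relation holds for $D^*\subseteq D_Q$.
\item If $S$ is below $R$, then $D_S\subseteq D_R\setminus R\subseteq D^*\setminus Q^*$.
\item Otherwise $S$ is below $Q$. Since $R$ is a child of $Q$, it is not below $S$, so $D_S$ is apart from $D_R$. Then $D_S$ avoids $P\cup R\supseteq N(D^*)\cup Q^*$. By (C), it lies in $D^*\setminus Q^*$ or is apart from $D^*$.
\end{itemize}

Next we show that $\Phi(Q^*,D^*)\subseteq\Phi(Q,D_Q)\cup\Phi(R,D_R)$. Suppose that $e$ lies in the left side but not in the right side. Since $e$ meets $D^*\subseteq D_Q$, its zone avoids $K_Q$. So $e$ has an endpoint $y\in D^*\setminus Q$, and $y\notin P$. Let $F\subseteq D^*\setminus Q$ be the component of $G-P$ containing $y$. Note that $D_R$ is also a component of $G-P$.

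If $F=D_R$, then $e\notin\Phi(R,D_R)$ gives $Z(e)\subseteq D_R\setminus R\subseteq D^*\setminus Q^*$. This contradicts $e\in\Phi(Q^*,D^*)$.

If $F\ne D_R$, then $F\subseteq D^*\setminus Q^*$, so $Z(e)\not\subseteq F$. By (C), $Z(e)$ contains a node $z\in N(F)\subseteq P$. Each node of $K_Q$ lies in the clique $P$ and outside $Z(e)$, so it is adjacent to $z$ and belongs to $N(Z(e))$. Every node of $N(Z(e))$ is adjacent to both endpoints of $e$. Hence $K_Q\subseteq N(y)$. This contradicts \eqref{eq:star}, because $y\notin D_R\cup P$.

The new system is connected and has fewer blocks. Its cost is at most $W(T)$, and hence equal to $W(T)$ by Lemma~\ref{lem:relax}. This contradiction proves the claim.

Now fix $Q$, and call a child $R$ \emph{full} if $K_Q\subseteq N(D_R)$. A clique containing $K_Q$ can meet $D_R$ only if $R$ is full. If there is no full child, let $Y_Q$ be any maximal clique containing $K_Q$. If there is exactly one, take the clique that the claim provides for it.

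If there are two distinct full children $R_1$ and $R_2$, pick $s\in R_1$ and $t\in R_2$. These nodes are nonadjacent, and we put $Y_Q=N(s)\cap N(t)\in\mathcal Y_T$. By (A1), $K_Q\subseteq N(D_{R_1})\cap N(D_{R_2})\subseteq Y_Q$. For every child $R$, the set $D_R$ is apart from at least one of $D_{R_1}$ and $D_{R_2}$. It therefore avoids $N(s)$ or $N(t)$, and so it avoids $Y_Q$. \qed

\subsection*{E. Proof of Lemma~\ref{lem:cut}}

\emph{Part 1.} Let a family fit a pattern. Condition (F1) gives (A1). Since $U_R$ avoids $Y_Q\supseteq Q$, condition (F2) gives $D_R\subseteq D_Q\setminus Q$ for each child $R$ of $Q$. By (F3), the sets of siblings are apart, and hence so are the sets of any two blocks that are incomparable in the forest. Thus the family is admissible, and its forest is that of the pattern.

Conversely, take the system, forest and cliques of Lemma~\ref{lem:normal}. Condition (F1) is immediate. For a child $R$ of $Q$, the connected set $D_R$ avoids $Y_Q$, so $U_R$ exists and contains $D_R$. The connected set $U_R$ meets $D_Q$ and avoids $N(D_Q)$, so $U_R\subseteq D_Q$ by (C). For siblings $R$ and $S$, the connected set $D_S$ avoids $N[r_R]$, so $U_{RS}$ exists and contains $D_S$. The connected set $U_{RS}$ avoids $N(D_R)\subseteq N(r_R)$ and contains $r_S\notin D_R$. By (C), it is apart from $D_R$. So the system fits this pattern.

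\medskip\noindent\emph{Part 2: the objective.} Add a dummy block $0$ of depth zero whose children are the roots. For a fitting family and an edge $e$, define the indicators
\begin{align*}
\chi_0(e)&=[\,e\cap D_R=\emptyset\text{ for all roots }R\,],\\
\chi_Q(e)&=[\,Z(e)\subseteq D_Q\setminus Q,\text{ and }e\cap D_R=\emptyset\text{ for all children }R\text{ of }Q\,]\qquad(Q\neq0).
\end{align*}
We claim that
\begin{equation}
\label{eq:obj}
m-\text{cost}=\sum_{e\in E}\Bigl(\chi_0(e)+\sum_{Q\ne0}\chi_Q(e)\Bigr).
\end{equation}
Two sets that both meet $e$ are not apart. So the blocks whose sets meet $e$ form a path that starts at a root. If this path is empty, then $e$ is not counted in the cost, and $\chi_0(e)$ is its only nonzero indicator. Otherwise, let $Q$ be the lowest block on the path. Every indicator of $e$ other than $\chi_Q(e)$ vanishes. Moreover, $e$ is not counted in the cost exactly when $Z(e)\subseteq D_Q\setminus Q$, because this inclusion implies the corresponding one for all higher blocks. This proves \eqref{eq:obj}.

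\medskip\noindent\emph{Part 2: the zone condition.} Let $e=\{x,y\}$. The set $K_Q$ lies in $Y_Q$ and avoids $D_Q\setminus Q$. Hence, by (C),
\begin{equation}
\label{eq:local}
Z(e)\subseteq D_Q\setminus Q\iff x\in D_Q\ \text{ and }\ Z(e)\cap Y_Q\subseteq D_Q\setminus Q.
\end{equation}
The clique $Y_Q\setminus(N(x)\cap N(y))$ meets at most one component of $G-(N(x)\cap N(y))$. Therefore
\begin{equation}
\label{eq:trace}
Z(e)\cap Y_Q\ \text{ is empty or equals }\ (Y_Q\setminus N(x))\cup(Y_Q\setminus N(y)).
\end{equation}
Order $Y_Q$ linearly. Since it is a clique, it has $O(|Y_Q|^2)=O(m)$ nonempty intervals. Each set $Y_Q\setminus N(x)$ is a union of at most $\deg(x)+1$ maximal intervals.

\medskip\noindent\emph{Part 2: the closure problem.} Each block $Q\neq0$ has Boolean variables $p_{Q,x}$ and $h_{Q,x}$ for each node $x$, and $g_{Q,I}$ for each nonempty interval $I$ of $Y_Q$. Each block, including $0$, has a variable $c_{Q,e}$ for each edge $e$. We set $D_Q=\{x:p_{Q,x}=1\}$ and maximize $\sum_{Q,e}c_{Q,e}$ under the following constraints.
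\begin{enumerate}
\item Fix variables $p$ as required by $Q\subseteq D_Q$, (F2) and (F3). For adjacent $x,y$ with $y\notin Y_Q$, impose $p_{Q,x}\Rightarrow p_{Q,y}$.
\item Impose $g_{Q,\{x\}}\Rightarrow p_{Q,x}$ for $x\in Y_Q$, and fix $g_{Q,\{x\}}=0$ for $x\in Q$. Split each longer interval $I$ into its first element $I'$ and the rest $I''$, and impose $g_{Q,I}\Rightarrow g_{Q,I'}$ and $g_{Q,I}\Rightarrow g_{Q,I''}$.
\item Impose $h_{Q,x}\Rightarrow g_{Q,I}$ for each maximal interval $I$ of $Y_Q\setminus N(x)$.
\item For $Q\ne0$ and $e=\{x,y\}$, impose $c_{Q,e}\Rightarrow p_{Q,x}$. If $Z(e)$ meets $Y_Q$, also impose $c_{Q,e}\Rightarrow h_{Q,x}$ and $c_{Q,e}\Rightarrow h_{Q,y}$.
\item For each child $R$ of $Q$, including $Q=0$, and each $e=\{x,y\}$, impose $c_{Q,e}\Rightarrow\neg p_{R,x}$ and $c_{Q,e}\Rightarrow\neg p_{R,y}$.
\end{enumerate}
Group 1 says exactly that the family fits the pattern. Fix such a family. Groups 2 and 3 allow $g_{Q,I}=1$ only if $I\subseteq D_Q\setminus Q$, and $h_{Q,x}=1$ only if $Y_Q\setminus N(x)\subseteq D_Q\setminus Q$. By \eqref{eq:local} and \eqref{eq:trace}, groups 4 and 5 then force $c_{Q,e}\le\chi_Q(e)$. Setting each of the variables $g$, $h$ and $c$ to the truth value of its condition satisfies all constraints. Hence the optimum is the maximum of \eqref{eq:obj} over the fitting families.

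Only group 5 has the wrong form for a closure problem. We use the standard device of switching variables \citep[see][]{Boros02}: replace every variable of a block of odd depth by its negation. An implication within one block is either unchanged or reversed. In group 5, exactly one of $Q$ and $R$ has odd depth, so $c\Rightarrow\neg p$ becomes $c\Rightarrow\bar p$ or $p\Rightarrow\bar c$, where a bar marks a new variable. Up to an additive constant, the objective remains linear with weights in $\{-1,0,1\}$. We have obtained a closure problem.

Groups 1--4 have $O(m)$ variables and implications for each block, and group 5 has $O(m)$ implications for each child. The fixed values are found by $O(k^2)$ graph searches, and the maximal intervals by sorting adjacency lists. By \eqref{eq:trace}, we can decide whether $Z(e)$ meets $Y_Q$ by looking up one node of $(Y_Q\setminus N(x))\cup(Y_Q\setminus N(y))$ in the zone table. If there is no such node, the answer is no. This gives the stated size and time. \qed

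\subsection*{F. Proof of Theorem~\ref{thm:main}}

Correctness follows from Lemmas~\ref{lem:relax} and~\ref{lem:cut}. Since $n\le m+1$, one graph search for each edge builds the zone table in time $O(m^2)$.

There are at most $k^k$ partitions of $T$, and at most $(k+1)^k$ rooted forests on each. For a block $Q$, at most $M_{r_Q}+k^2\le(k+1)^2M_{r_Q}$ members of $\mathcal Y_T$ contain $r_Q$. So it suffices to enumerate $(k+1)^{4k}\prod_{t\in T}M_t$ candidate patterns. For $T=\{v\}$, the patterns are the $M_v$ maximal cliques containing $v$. Each candidate is checked and solved in time $k^{O(1)}m^{1+o(1)}$.

Finally, $\sum_vM_v$ is the total size of the maximal cliques, which is at most $n+m\le3m$. Hence
\[
\sum_{|T|=k}\ \prod_{t\in T}M_t\le\Bigl(\sum_{v\in V}M_v\Bigr)^k\le(3m)^k,
\]
and both total running times follow. \qed

\subsection*{G. Proof of Proposition~\ref{prop:gap}}

Let $d\ge2$, and start with a clique $X\cup\{v\}$, where $|X|=d$. For each $j\in X$, add $d$ leaves adjacent to $j$, and a node $z_j$ adjacent to $\{v\}\cup(X\setminus\{j\})$. This graph is a UCCG with $m=(5d^2+d)/2$ edges.

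Consider any DAG in its MEC. If $j$ is a child of $v$, then the $d$ leaf edges at $j$ are oriented, since their zone is $V$. If $j$ is a parent of $v$, then $z_j$ is a child of $v$. The $d-1$ edges between $z_j$ and $X$ are then oriented, since their zones contain $j$. Adding the $2d$ edges at $v$, we get $W(v)\ge d^2+d\ge2m/5$.

We now recall the part of the definition of $L(v)$ that we need. Let $DP[a\to b]$ be the set of arcs obtained from $a\to b$ by (R1) and (R4). The bound is a minimum of several terms. The term for the maximal clique $X$ of the neighborhood of $v$, with one parent, gives
\[
L(v)\le|\mathbf R|+P_1+Q_{d-1}+(d-1)+(d-2).
\]
Here $\mathbf R=\bigcup_jDP[v\to z_j]$, and by symmetry, for any $j\in X$,
\[
P_1=\bigl|(DP[j\to v]\cup\{j\to z_i:i\ne j\})\setminus\mathbf R\bigr|,\qquad
Q_{d-1}=\bigl|DP[v\to j]\setminus\mathbf R\bigr|.
\]
An arc into a simplicial node cannot serve as the arc $x\to y$ of (R1) or (R4). Hence $\mathbf R=\{v\to z_j:j\in X\}$. The set $DP[j\to v]$ consists of $j\to v$ and the $d$ arcs into $z_j$, so $P_1=2d-1$. The set $DP[v\to j]$ consists of $v\to j$ and $d$ leaf arcs, so $Q_{d-1}=d+1$. Therefore $L(v)\le6d-3<4\sqrt m$. \qed

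\subsection*{H. Proof of Theorem~\ref{thm:hard}}

A DAG $H\in\MEC(G)$ with $|\Or(H,T)|\le w$ is a certificate, so the problem is in NP. We reduce from \textsc{Multicolored Clique}: given a graph $\Gamma$ whose nodes are partitioned into $\kappa$ nonempty classes, decide whether some clique has one node in each class. This problem is NP-hard and W[1]-hard in $\kappa$. Under the Exponential Time Hypothesis, it has no algorithm with running time $f(\kappa)|V(\Gamma)|^{o(\kappa)}$ \citep[Chapters 13 and 14]{Cygan15}.

Put $\delta=|V(\Gamma)|$. Represent each node of $\Gamma$ by its set of incident edges, padded with private elements to size $\delta$. Let $\mathcal A_i$ be the family of sets from class $i$. Let $X$ be the union of all the sets, and let $d=|X|$. The union of sets $a_1\in\mathcal A_1,\dots,a_\kappa\in\mathcal A_\kappa$ has size $\kappa\delta$ minus the number of edges among the corresponding nodes. So the instance is positive exactly when some such union has size at most $\ell:=\kappa\delta-\binom\kappa2$.

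\medskip\noindent\emph{Construction.} The \emph{core} of $G$ consists of:
\begin{itemize}
\item a clique $X\cup\{v\}$;
\item nodes $t_1,\dots,t_\kappa$, each joined to all of $X\cup\{v\}$;
\item for each $i$ and $a\in\mathcal A_i$, a clique $C_a$ of $\delta+1$ nodes, joined to all of $X\cup\{v,t_i\}$.
\end{itemize}
Let $m_0$ be the number of core edges, and put
\[
\gamma=m_0+d+2,\qquad\alpha=\gamma(\ell+1),\qquad\beta=\kappa\alpha+\gamma,\qquad\theta=\beta d+\kappa\alpha-\gamma\ell.
\]
For each set $a$, add an independent set $S_a$ of $\alpha$ nodes, each with neighborhood $C_a\cup\{v\}\cup(X\setminus a)$. Attach $\beta$ leaves to each node of $X$. Deleting the leaves, the sets $S_a$, the sets $C_a$ and the nodes $t_i$, in this order, removes only simplicial nodes and leaves a clique. So $G$ is a UCCG of polynomial size. Let $T=\{v,t_1,\dots,t_\kappa\}$. We show that the instance is positive if and only if $W(T)\le m-\theta$. Since $|T|=\kappa+1$, this proves the theorem.

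\medskip\noindent\emph{Positive instances.} Let $J=a_1\cup\dots\cup a_\kappa$ have size at most $\ell$. Use singleton blocks. Let $D_{\{v\}}$ consist of all nodes except those of $X\setminus J$ and their leaves, and let
\[
D_{\{t_i\}}=\{t_i\}\cup\bigcup_{a\in\mathcal A_i\setminus\{a_i\}}(C_a\cup S_a).
\]
Then $K_{\{v\}}=\{v\}\cup(X\setminus J)$ and $K_{\{t_i\}}=X\cup\{v,t_i\}\cup C_{a_i}$ are cliques. The sets $D_{\{t_i\}}$ are pairwise apart and lie in $D_{\{v\}}\setminus\{v\}$. So the system is admissible.

The leaf edges at $X\setminus J$ meet none of the sets, so they are not counted in the cost. An edge between $S_{a_i}$ and $C_{a_i}\cup(J\setminus a_i)$ meets only $D_{\{v\}}$. Both of its endpoints are adjacent to all of $K_{\{v\}}$, so its zone avoids $K_{\{v\}}$, and it is not counted either. By Lemma~\ref{lem:relax},
\[
m-W(T)\ge\beta(d-|J|)+\kappa\alpha(|J|+1)=\beta d+\kappa\alpha-\gamma|J|\ge\theta.
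\]

\medskip\noindent\emph{Negative instances.} Let $H\in\MEC(G)$ and $J=X\cap\de(v)$. Let $h$ be the number of classes $i$ such that some $a\in\mathcal A_i$ lies in $J$. We bound the number $u$ of edges that are not oriented, using Theorem~\ref{thm:criterion}.

At most $m_0$ of these edges are in the core. The leaf edges at $J$ have zone $V$ and are oriented, so at most $\beta(d-|J|)$ leaf edges remain. At most one node of the independent set $\bigcup_aS_a$ is a parent of $v$, and it contributes at most $d+1$ edges.

Now let $z\in S_a$, with $a\in\mathcal A_i$, be a child of $v$, and suppose that $e=\{z,y\}$ is not oriented. Then $y\ne v$. The node $t_i$ and all nodes of $a$ are adjacent to $y$ but not to $z$, so they lie in $Z(e)$. This has two consequences.
\begin{itemize}
\item Since $e$ meets $\de(v)$, we have $Z(e)\subseteq\de(v)$. Hence $a\subseteq J$ and $y\in C_a\cup(J\setminus a)$. So at most $|J|+1$ edges at $z$ are not oriented.
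\item Since $t_i\in Z(e)$, we have $z\notin\de(t_i)$. If a node of $C_a$ were a child of $t_i$, then it would point to $z$ by (R1). Hence $C_a\subseteq\pa(t_i)$. Since $\pa(t_i)$ is a clique, this holds for at most one $a\in\mathcal A_i$.
\end{itemize}
Adding up, and using $\beta-h\alpha\ge\gamma$, we obtain
\[
u<\gamma+\beta(d-|J|)+h\alpha(|J|+1)\le\gamma+\beta d+h\alpha-\gamma|J|.
\]
In a negative instance, $h\le\kappa-1$ or $|J|\ge\ell+1$. In either case the right side is at most $\theta$. Thus $W(T)>m-\theta$. \qed

\subsection*{I. Proof of Theorem~\ref{thm:upper}}

The possible parent sets of $v$ are exactly the cliques $P\subseteq N(v)$, including the empty one \citep{Hauser14,Teshnizi20}. Let $D(P)$ be the component of $G-P$ containing $v$. By Lemma~\ref{lem:desc}, Theorem~\ref{thm:criterion} and \eqref{eq:phi}, the gain for parent set $P$ is
\[
\varphi(P)=\sum_{e\in E}[\,e\text{ meets }D(P)\,]\cdot[\,Z(e)\text{ meets }P\cup\{v\}\,].
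\]

\medskip\noindent\emph{Hardness.} Let $\Gamma$ be a graph on a set $X$ of $d$ nodes with independence number at most $d/2$. Computing the independence number of such graphs is NP-hard, since any graph on $d_0$ nodes can be padded with a disjoint clique on $d_0+2$ nodes. Form the clique $X\cup\{v\}$. For each edge $\{i,j\}$ of $\Gamma$, add $d^2$ nodes with neighborhood $\{i,j\}$. The result is a UCCG in which $v$ is simplicial.

Let $P\subseteq X$. The zone of an edge inside $X$ meets $X\cup\{v\}$ only in the two endpoints. Such an edge is therefore oriented exactly when one endpoint lies in $P$ and the other does not. An edge at a node added for $\{i,j\}$ has $v$ in its zone, so it is oriented exactly when $\{i,j\}\not\subseteq P$. Hence
\[
\varphi(P)=d+|P|(d-|P|)+2d^2\,\bigl|\{\text{edges of }\Gamma\text{ not contained in }P\}\bigr|.
\]
The middle term is less than $2d^2$, so every maximizer is independent in $\Gamma$. The middle term is strictly increasing in $|P|$ up to $d/2$. Thus $W^+(v)$ determines the independence number of $\Gamma$.

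\medskip\noindent\emph{Upper bound.} Let $G$ be any UCCG. Fix a maximal clique $Y\ni v$, and restrict $\varphi$ to subsets $P$ of $Y\setminus\{v\}$. Let $S_e$ be the set of nodes $y\in Y$ that can be reached from an endpoint of $e$ by a path, possibly of length zero, whose only node in $Y$ is $y$. Then $e$ meets $D(P)$ exactly when $S_e\not\subseteq P$. So the term of $e$ vanishes exactly on the union of the families
\[
\mathcal F=\{P:S_e\subseteq P\},\qquad\mathcal I=\{P:Z(e)\cap(P\cup\{v\})=\emptyset\}.
\]
The family $\mathcal F$ is closed under supersets and intersections, and $\mathcal I$ is closed under subsets and unions. If the term vanishes at one of $P$ and $P'$, it therefore vanishes at $P\cup P'$ or at $P\cap P'$. If it vanishes at both $P$ and $P'$, it vanishes at both $P\cup P'$ and $P\cap P'$. Hence each term is submodular, and so is $\varphi$.

\citet{Buchbinder18} give a deterministic polynomial-time algorithm that, for any nonnegative submodular function, finds a set with at least half of the maximum value. Run it for each of the $M_v$ cliques $Y$, and let $U(v)$ be twice the largest value found. Every possible parent set lies in one of these cliques, so $W^+(v)\le U(v)\le2W^+(v)$. \qed

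\end{document}
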